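# HIGHER DERIVATIVES OF SPECTRAL FUNCTIONS ALONG OPERATOR MONOTONE PATHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric convex function of the eigenvalues of a Hermitian matrix is convex in the matrix. We prove analogues of every order. Let $f$ be smooth and symmetric on a cube, with $\partial^\alpha f\ge0$ for all nonzero $\alpha\in\{0,\dots,k\}^n$. Then $f(\lambda(X(t)))$ has nonnegative $k$th derivative along every matrix path $X$ that is operator monotone on a left half-line, wherever the eigenvalues lie in the cube. This class of paths is exact: an analytic germ $X$ belongs to it if and only if $\operatorname{tr}\exp(A+tB+(0\oplus X(t)))$ has nonnegative Taylor coefficients for all Hermitian $A$ and positive semidefinite $B$, of all sizes. Thus the Bessis–Moussa–Villani property characterizes Löwner's class. We also extend Lewis's conjugacy and subgradient formulas to the $k$th derivative of a spectral function, at commuting arguments, when the $k$th derivative forms of $f$ are convex. Examples show that nonnegativity of the derivatives of order $k$ alone does not suffice.

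**Key words.** spectral function, higher-order convexity, operator monotone, Pick function, complete monotonicity, Fenchel conjugate, BMV conjecture

**AMS subject classifications.** 15A42, 26A48, 26B25, 47A56, 47A63

## 1. Introduction.

Let $\mathcal H^n$ be the space of $n\times n$ Hermitian matrices, and let $\lambda(X)$ be the vector of eigenvalues of $X$. Given an open interval $J$, a symmetric function $f$ on $J^n$ induces the *spectral function*
$$f_{\mathcal H}(X)=f(\lambda(X)).$$
Davis [4] proved that $f_{\mathcal H}$ is convex whenever $f$ is. Lewis [13] derived this from the conjugacy formula $(f_{\mathcal H})^*=(f^*)_{\mathcal H}$, which also describes the subgradients of $f_{\mathcal H}$. Convexity is a sign condition on second derivatives. Which sign conditions of higher order pass from $f$ to $f_{\mathcal H}$, and along which paths?

For a path of diagonal matrices the chain rule gives an answer: if $f$ and the path have nonnegative derivatives of orders $1,\dots,k$, then so does their composition. For noncommuting matrices this rule fails, and both of its hypotheses must be strengthened.

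Write $\mathbb C_+$ for the open upper half-plane and $\operatorname{Im}M=(M-M^*)/2i$. A *Pick path* is a holomorphic matrix function $X$ on $\mathbb C\setminus[r,\infty)$, for some $r>0$, that is Hermitian on $(-\infty,r)$ and satisfies $\operatorname{Im}X\succeq0$ on $\mathbb C_+$. By Löwner's theorem [5], the scalar Pick paths are the operator monotone functions on $(-\infty,r)$. Lines $A+tB$ with $B\succeq0$ are Pick paths. If also $A\succ0$, so are $-\log(A-tB)$ and $(A-tB)^{-p}$ for $0<p\le1$. Sums and congruences preserve the class.

Our main result (Theorems 2.3 and 3.2) has two halves. First, if $f$ is smooth and symmetric and
$$\partial^\alpha f\ge0\ \text{ on }J^n\quad\text{for all nonzero }\alpha\in\{0,1,\dots,k\}^n,\tag{1.1}$$
then every Pick path with $\lambda(X(0))\in J^n$ satisfies
$$\frac{d^k}{dt^k}\Big|_{t=0}f_{\mathcal H}(X(t))\ge0.\tag{1.2}$$
Second, no other analytic path has this property, even for the trace of the exponential, once we allow the path to be padded with zeros and added to an increasing line.

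For example, if $g,g',\dots,g^{(k)}$ are nonnegative on $J$, then $\det g(X(t))$ and its first $k$ derivatives are nonnegative while the spectrum stays in $J$. Taking logarithms does not reduce this to a statement about traces, because $\log g$ may be concave.

The closest earlier work concerns traces along lines. Stahl [20] proved the conjecture of Bessis, Moussa and Villani [2] that $\operatorname{tr}\exp(A-tB)$ is completely monotone when $B\succeq0$. Lieb and Seiringer gave equivalent polynomial forms [14] and an extension to elementary symmetric functions of $\exp(A-tB)$ [15]. Heinävaara [9, Corollary 1.2] proved the finite-order theorem: if $g^{(k)}\ge0$, then $\operatorname{tr}g(A+tB)$ has nonnegative $k$th derivative, provided that $B\succeq0$ or $k$ is even. Infinite-dimensional versions appear in [16, 17], and a strong form of the BMV property is studied in [3]. Formulas for higher derivatives of spectral functions are given in [19].

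When $f$ is a Laplace transform and the path is a line, (1.2) can also be assembled from known results. The permuted linear combinations of the eigenvalues are the roots of a hyperbolic polynomial [1], to which the Helton–Vinnikov theorem [10] and then Stahl's theorem apply. That argument treats mixtures of functions of a single linear form. Condition (1.1) requires us to treat products.

Our proof uses the minimum principle for superharmonic functions, and does not use the theorems of Stahl and Heinävaara. It does borrow ideas. Cutting the Riemann surface of the eigenvalues where an exponent is real comes from Stahl (see Eremenko's account [8]). The reduction to truncated powers follows [9]. Pick functions were applied to trace concavity by Epstein [7].

In §4 the same principle gives a theorem for lines in arbitrary directions. If the $k$th derivative forms of $f$ are convex, then the corresponding forms of $f_{\mathcal H}$ obey conjugacy and subgradient formulas at commuting arguments. For $k=2$ this gives Davis's theorem for smooth $f$, and for sums $\sum g(x_i)$ it gives Heinävaara's theorem. Applications and counterexamples are collected in §5.

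## 2. Derivatives along Pick paths.

We write $[t^k]$ for a Taylor coefficient at zero, and "smooth" means $C^\infty$. We use two facts from perturbation theory [12, Chapter II].

- The eigenvalues of a rational matrix function are locally holomorphic outside a finite set.
- (Rellich's theorem.) If $M(t)$ is holomorphic near a real point $t_0$ and Hermitian for real $t$, its eigenvalues can be labelled so as to be holomorphic near $t_0$. Their derivatives at $t_0$ are the eigenvalues of the compressions of $M'(t_0)$ to the eigenspaces of $M(t_0)$.

In particular, $f_{\mathcal H}(M(t))$ is smooth in $t$ when $f$ is smooth.

**LEMMA 2.1.** *Let $k\ge2$. Suppose that $V:\mathbb C_+\to\mathbb R$ is continuous, is superharmonic outside a finite set, and tends to zero at infinity and at every nonzero real point. Suppose also that, for real numbers $\gamma_0,\dots,\gamma_k$,*
$$V(\tau)=\operatorname{Im}\sum_{j=0}^k\gamma_j\tau^{j+1-k}+O(|\tau|^2)\qquad(\tau\to0).$$
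*Then $\gamma_k\ge0$.*

*Proof.* Finite sets are removable for continuous superharmonic functions [18, §3.6]. Hence
$$W(\tau)=V(\tau)-\operatorname{Im}\sum_{j<k}\gamma_j\tau^{j+1-k}$$
is superharmonic on $\mathbb C_+$. It tends to zero at every boundary point, including $0$ and $\infty$, so $W\ge0$ by the minimum principle. Finally, $W(iy)=\gamma_ky+O(y^2)$. □

We first consider rational paths
$$X(\tau)=A+\tau B+\sum_{j=1}^m\frac{\tau}{1-s_j\tau}\,C_j,\qquad A\in\mathcal H^n,\ \ B\succ0,\ \ C_j\succeq0,\ \ s_j>0.\tag{2.1}$$
For $c\in\mathbb R^n$ and a vector $\mu$ of nonnegative integers, put$$G_{\mu,c}(t)=\sum_{\sigma\in S_n}\prod_{i=1}^n\big(\lambda_{\sigma(i)}(X(t))-c_i\big)_+^{\mu_i}.\tag{2.2}$$
A zero exponent will occur only with a positive base.

**LEMMA 2.2.** *Let $k\ge2$ and let $X$ have the form (2.1). Suppose that no $c_i$ is an eigenvalue of $A$, and that $\mu_i\ge k-1$ whenever $c_i>\lambda_{\min}(A)$. Then $G_{\mu,c}$ is analytic near zero, and $[t^k]G_{\mu,c}\ge0$.*

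*Proof.* Define
$$\omega(\zeta)=\begin{cases}\operatorname{Im}e^\zeta,&\text{if }\operatorname{Im}\zeta<0,\\0,&\text{otherwise.}\end{cases}$$
This function is harmonic off the real axis, and equals $\min\{\operatorname{Im}e^\zeta,0\}$ near that axis. It is therefore continuous and superharmonic on $\mathbb C$.

For $\tau\in\mathbb C_+$ we have $\operatorname{Im}X(\tau)\succ0$, so the eigenvalues of $X(\tau)$ lie in $\mathbb C_+$. For each of their $n!$ orderings $z=(z_1,\dots,z_n)$, use principal logarithms to define
$$\zeta_z=\sum_i\mu_i\log(z_i-c_i)-(k-1)\log\tau,\qquad \Psi_z=e^{\zeta_z}=\tau^{1-k}\prod_i(z_i-c_i)^{\mu_i}.$$
Then $V(\tau)=\sum_z\omega(\zeta_z)$ is continuous on $\mathbb C_+$ and superharmonic outside a finite set.

We examine the boundary behaviour of each summand. Note that $|\omega(\zeta_z)|\le|\operatorname{Im}\Psi_z|$, and that every argument in
$$\operatorname{Im}\zeta_z=\sum_i\mu_i\arg(z_i-c_i)-(k-1)\arg\tau\tag{2.3}$$
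lies in $(0,\pi)$. Note also that a function holomorphic near a real point, and real on the real axis, has imaginary part $O(\operatorname{Im}\tau)$ near that point.

*Case 1: a real point $t_0\ne0$ that is not a pole.* The eigenvalues have real limits, so $\operatorname{Im}\Psi_z\to0$.

*Case 2: a pole $t_0=1/s_j$.* Apply Rellich's theorem to $(t_0-\tau)X(\tau)$. Each eigenvalue branch is real on the real axis and has at most a simple pole at $t_0$. If no branch $z_i$ with $\mu_i>0$ has a pole, then again $\operatorname{Im}\Psi_z\to0$.

Otherwise $z_i-c_i=\beta(\tau)/(t_0-\tau)$ for some such $i$, with $\beta$ holomorphic and $\beta(t_0)\neq0$. Since $z_i\in\mathbb C_+$, we have $\beta(t_0)>0$, and so
$$\arg(z_i-c_i)\ge\frac{\operatorname{Im}\tau}{|\tau-t_0|}-O(\operatorname{Im}\tau).$$
Because $t_0>0$, we also have $\arg\tau=O(\operatorname{Im}\tau)$. Thus (2.3) is positive near $t_0$, and the summand vanishes there.

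*Case 3: infinity.* The function $wX(1/w)$ is holomorphic at $w=0$, with value $B\succ0$. Rellich's theorem gives $z_i-c_i=\tau\beta_i(1/\tau)$, where $\beta_i$ is holomorphic near zero, real on the real axis, and positive at zero. Put $d=|\mu|-k+1$. If $d\le0$, then $\Psi_z$ has a real limit. If $d\ge1$, then
$$\operatorname{Im}\zeta_z=d\arg\tau+O\big(|\tau|^{-1}\sin\arg\tau\big)>0$$
for large $\tau$, and the summand vanishes.

*Case 4: zero.* Label the branches holomorphically near zero. Both $\arg\tau$ and $\pi-\arg\tau$ are at least $\operatorname{Im}\tau/|\tau|$. If $z_i(0)>c_i$ for every $i$, then for small $\tau$,
$$\operatorname{Im}\zeta_z=O(\operatorname{Im}\tau)-(k-1)\arg\tau<0.$$
Otherwise $z_i(0)<c_i$ for some $i$. By hypothesis $\mu_i\ge k-1$, so
$$\operatorname{Im}\zeta_z\ge(k-1)(\pi-\arg\tau)-O(\operatorname{Im}\tau)>0.$$
The orderings of the first kind are exactly those that contribute to (2.2) for small real $t$. Hence $G_{\mu,c}$ continues holomorphically near zero, and there
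$$V(\tau)=\operatorname{Im}\big(\tau^{1-k}G_{\mu,c}(\tau)\big).$$

The result now follows from Lemma 2.1. □

**THEOREM 2.3.** *Let $k\ge1$, let $f:J^n\to\mathbb R$ be smooth and symmetric, and let $X$ be a Pick path with $\lambda(X(0))\in J^n$. Then (1.1) implies (1.2). If $X(t)=A+tB$ with $B\succeq0$, it suffices to assume (1.1) for $|\alpha|\ge k$.*

*Proof.* For $k=1$, use Rellich's theorem and $X'(0)\succeq0$. Now let $k\ge2$. Choose $c_-<c_+$ in $J$ and a compact interval $T\subset(-\infty,r)$ around zero on which the spectrum of $X$ lies in $(c_-,c_+)$. It is enough to prove that all $k$th forward differences of $f_{\mathcal H}\circ X$ on $T$ are nonnegative. This property survives pointwise limits.

Nevanlinna's representation [5], applied to $v^*Xv$ and polarized, gives
$$X(\tau)=X(0)+\int_{[0,1/r]}\frac{\tau}{1-s\tau}\,dM(s)$$
for a finite positive semidefinite matrix measure $M$. Approximating $M$ by finitely supported measures and adding $\varepsilon\tau I$, we may assume that $X$ has the form (2.1). A line remains a line under this approximation.

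Expand $f$ about $c_-$ in each variable in turn, to degree $k-1$ with integral remainder. On $(c_-,c_+)^n$ this gives
$$f(x)=\sum_{\alpha\in\{0,\dots,k\}^n}\int\partial^\alpha f(c)\prod_i\frac{(x_i-c_i)_+^{\mu_i}}{\mu_i!}\,d\nu_\alpha(c),\qquad\mu_i=\min\{\alpha_i,k-1\}.\tag{2.4}$$
Here $\nu_\alpha$ is a product measure. Its $i$th factor is Lebesgue measure on $[c_-,c_+]$ if $\alpha_i=k$, and the unit mass at $c_-$ otherwise.

The term $\alpha=0$ is constant. Averaging over permutations therefore expresses $f_{\mathcal H}\circ X$, up to a constant, as a nonnegative mixture of functions $G=G_{\mu,c}$ in which, for every $i$, either $\mu_i=k-1$ or $c_i=c_-$. We claim that each such $G$ is of class $C^{k-2}$ on $T$, with $G^{(k-2)}$ convex. This implies that its $k$th differences are nonnegative.

Since $X'\succ0$ on $T$, the analytic eigenvalue branches have positive derivatives. They thus meet the levels $c_i$ at only finitely many times. Moving the origin to another point of $T$ preserves the form (2.1), so Lemma 2.2 gives $G^{(k)}\ge0$ at all other times.

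Near a meeting time $t_0$, write (2.2) in terms of the analytic branches. Each summand is either analytic or of the form $(t-t_0)_+^{p}\rho(t)$, with $p\ge k-1$ and $\rho$ analytic and positive. So $G^{(k-2)}$ is continuous at $t_0$, and any jump of $G^{(k-1)}$ there is upward. This proves the claim.

Finally, the terms of (2.4) with $|\alpha|<k$ sum to a symmetric polynomial of degree less than $k$. Along a line, that sum induces a polynomial in $t$ of degree less than $k$, so the signs of these terms are irrelevant. □

By translation, the conclusion holds at every $t<r$ with $\lambda(X(t))\in J^n$.

## 3. The converse.

By an *augmentation* of a path $X$ we mean a path
$$A+tB+(0\oplus X(t)),\qquad A,B\in\mathcal H^N,\quad N\ge n,\quad B\succeq0.$$
Augmentations of Pick paths are Pick paths. To prove a converse we attach to $X$ a weakly coupled chain of extra coordinates. Each link of the chain contributes a factor $t$, which lets us test $X$ against an arbitrary polynomial.

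**LEMMA 3.1.** *Let $X$ be holomorphic near zero and Hermitian for real $t$, with $X(0)=0$. Suppose that $[t^k]\operatorname{tr}\exp Z(t)\ge0$ for every augmentation $Z$ of $X$. Then*
$$[t^k]\,\big(u(t)^2\,v^*X(t)v\big)\ge0$$
*for every unit vector $v$ and every real polynomial $u(t)=\sum_{j=0}^ma_jt^j$ with $2m<k$.*

*Proof.* Write $x=v^*Xv$, and let $\theta\downarrow0$. All estimates below are uniform on a fixed small complex disc around $t=0$. By Cauchy's formula they also hold for the coefficient of $t^k$.

Put $d_j=\theta^{2(m+1-j)}$ for $0\le j\le m$. Let $E$ be the symmetric tridiagonal matrix, indexed by $0,\dots,m$, with
$$E_{jj}=d_j^2,\qquad E_{j,j+1}=\tfrac12d_jd_{j+1}.$$
It is congruent to a diagonally dominant matrix with positive diagonal, so $E\succeq0$. Also $E=O(\theta^4)$. Put $\eta_j=\prod_{i<j}E_{i,i+1}$ and $\eta=\eta_m$.

Let $S(t)=(I-tE)^{-1}$ and $\psi(t)=S(t)e_0$. By Cramer's rule, $\psi_j(t)$ equals $\eta_jt^j$ times a ratio of principal minors of $I-tE$. Thus
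$$\psi_j(t)=\eta_j\big(t^j+O(\theta^4)\big).\tag{3.1}$$

Next, $[t^k]\psi_0=(E^k)_{00}$ is a sum over closed walks of length $k$ from $0$. After $j$ steps such a walk is at an index at most $j$, and the $d_j$ increase. So its first $m$ steps have total weight $O(\eta)$, and so do its last $m$ steps. At least one further step remains. Hence
$$[t^k]\psi_0=O(\eta^2\theta^4).\tag{3.2}$$

Now define
$$K=\theta\eta\sum_{j=0}^m\frac{a_j}{\eta_j}\,ve_j^T,\qquad Y(t)=\begin{pmatrix}tE&K^*\\K&\theta X(t)\end{pmatrix},\qquad g(t)=e_0^T(I-Y(t))^{-1}e_0 .$$
We have $K=O(\theta)$, and (3.1) gives $K\psi=\theta\eta\,(u+O(\theta^4))\,v$. Block inversion yields
$$\begin{aligned}g&=\psi_0+\psi^TK^*\,(I-\theta X-KSK^*)^{-1}K\psi\\&=\psi_0+\theta^2\eta^2\big(u^2+\theta u^2x+O(\theta^2)\big).\end{aligned}$$
Since $\deg u^2<k$, it follows from (3.2) that
$$[t^k]g=\theta^3\eta^2\big([t^k](u^2x)+O(\theta)\big).\tag{3.3}$$

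Put $\gamma=\eta\theta^3$ and
$$Z(t)=\frac1\theta\begin{pmatrix}0&\gamma e_0^T\\\gamma e_0&Y(t)-I\end{pmatrix}.$$
This is an augmentation of $X$. The matrix $\theta Z(t)$ is within $O(\theta)$ of $0\oplus(-I)$. It therefore has one eigenvalue $\nu(t)$ near zero, and its other eigenvalues are within $1/2$ of $-1$. Taking a Schur complement gives
$$\nu=\gamma^2e_0^T\big((1+\nu)I-Y\big)^{-1}e_0=\gamma^2g+O(\gamma^4).$$
Consequently
$$\operatorname{tr}\exp Z=1+\gamma^2\theta^{-1}g+O(\gamma^4\theta^{-2})+O(e^{-1/(2\theta)}).$$
As $\eta$ is a positive constant times a power of $\theta$, the last error is negligible. By (3.3),
$$0\le[t^k]\operatorname{tr}\exp Z=\gamma^2\theta^2\eta^2\big([t^k](u^2x)+O(\theta)\big),$$
and the result follows. □

**THEOREM 3.2.** *For a matrix function $X$ that is holomorphic near zero and Hermitian for real $t$, the following are equivalent.*

(a) *$X$ extends to a Pick path.*

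(b) *Inequality (1.2) holds for every augmentation of $X$, every $k\ge1$, and every smooth symmetric $f$ satisfying (1.1) on a cube that contains the initial eigenvalue vector.*

(c) *For every augmentation $Z$ of $X$, all Taylor coefficients of $\operatorname{tr}\exp Z(t)$ at zero are nonnegative.*

*Proof.* Theorem 2.3 shows that (a) implies (b). Taking $f(x)=\sum e^{x_i}$ shows that (b) implies (c).

Assume (c). We may subtract $X(0)$. Choose $r>0$ so that the Taylor series of $X$ converges for $|t|<r$. Given a unit vector $v$, write $v^*X(t)v=\sum_{l\ge1}x_lt^l$. Lemma 3.1, with $k=2m+1$ and $k=2m+2$, shows that the Hankel matrices $(x_{1+i+j})_{i,j=0}^m$ and $(x_{2+i+j})_{i,j=0}^m$ are positive semidefinite for every $m$.

By Stieltjes's moment theorem [21, Chapter III], there is a positive measure $\rho$ on $[0,\infty)$ with $x_{l+1}=\int s^l\,d\rho(s)$ for all $l\ge0$. Convergence of the series confines its support to $[0,1/r]$. Thus
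$$v^*X(t)v=\int_{[0,1/r]}\frac{t}{1-st}\,d\rho(s).$$
The right side is holomorphic on $\mathbb C\setminus[r,\infty)$, is real on $(-\infty,r)$, and has nonnegative imaginary part on $\mathbb C_+$. Polarization gives (a). □

## 4. Conjugates and subgradients of higher derivatives.

We now return to lines and allow indefinite directions. Fix $k\ge2$ and a smooth symmetric function $f:J^n\to\mathbb R$. Let $\mathcal K$ be either $\mathbb R^n$ or $\mathbb R^n_+$. For $x\in J^n$ and $\lambda(A)\in J^n$, define
$$q_x(h)=\frac{d^k}{dt^k}\Big|_{t=0}f(x+th),\qquad Q_A(B)=\frac{d^k}{dt^k}\Big|_{t=0}f_{\mathcal H}(A+tB)$$
when $h\in\mathcal K$ and $\lambda(B)\in\mathcal K$, and give both functions the value $+\infty$ elsewhere.

Conjugates and subgradients are those of convex analysis, for the trace inner product. In particular, a subgradient defines a global affine minorant. We write $\operatorname{Diag}x$ for a diagonal matrix and $\operatorname{diag}B$ for the vector of diagonal entries of $B$.

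**THEOREM 4.1.** *If $q_x$ is convex for every $x\in J^n$, then*
$$Q_{\operatorname{Diag}x}(B)\ge q_x(\operatorname{diag}B)\qquad\text{for all }x\in J^n,\ B\in\mathcal H^n.\tag{4.1}$$

*Proof.* Put $A=\operatorname{Diag}x$, and assume that $\lambda(B)\in\mathcal K$. For $\tau\in\mathbb C_+$, write an ordering of the eigenvalues of $A+\tau B$ as $z=a+\tau b$, with $a,b\in\mathbb R^n$. Schur triangularization provides a unitary $U$ with
$$a=\operatorname{diag}(U^*AU),\qquad b=\operatorname{diag}(U^*BU).$$
Hence $a$ stays in a compact subset of $J^n$, and $b$ stays in a bounded subset of $\mathcal K$.

As in the theory of pseudoanalytic extension [6], we replace $f(z)$ by a Taylor polynomial:
$$R(\tau)=\sum_{j<k}\frac1{j!}D^jf(a)[(z-a)^j],\qquad V(\tau)=\operatorname{Im}\big(\tau^{1-k}R(\tau)\big).$$
By symmetry, $V$ does not depend on the ordering, and so it is continuous. Since $z-a=\tau b$, it is a combination, with bounded real coefficients, of the functions $\operatorname{Im}\tau^{-j}$ for $1\le j<k$. It thus tends to zero at infinity and at every nonzero real point.

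Where $z$ is holomorphic, the sum obtained by applying $\bar\partial=\partial/\partial\bar\tau$ to $R$ telescopes, giving
$$\bar\partial(\tau^{1-k}R)=\frac{D^kf(a)[b^{k-1},\bar\partial a]}{(k-1)!}.$$
Therefore
$$\partial\bar\partial(\tau^{1-k}R)=\frac{D^{k+1}f(a)[b^{k-1},\partial a,\bar\partial a]+D^kf(a)[b^{k-1},\partial\bar\partial a]}{(k-1)!}+\frac{D^kf(a)[b^{k-2},\partial b,\bar\partial a]}{(k-2)!}.$$
The first fraction is real, and $\bar\partial z=0$ gives $\bar\partial a=-\tau\bar\partial b$. It follows that
$$\partial\bar\partial V=-\frac{\operatorname{Im}\tau}{(k-2)!}\,D^kf(a)\big[b^{k-2},\partial b,\overline{\partial b}\big]\le0,$$
by convexity of $q_a$. So $V$ is superharmonic outside a finite set.

Near zero, choose $z$ holomorphic with $z(0)=x$, and put $h=z'(0)$. Then $b=h+O(|\tau|)$ and $a=x+O(|\tau|)$. Let $P$ be the Taylor polynomial of $f$ of degree $k$ at $x$. Replacing $f$ by $P$ changes $R$ by $O(|\tau|^{k+1})$, so
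$$R(\tau)=P(z(\tau))-\tau^kq_x(h)/k!+O(|\tau|^{k+1}).$$
The Taylor coefficients of $P(z(t))$ and $f_{\mathcal H}(A+tB)$ agree through order $k$. Lemma 2.1 now gives $Q_A(B)\ge q_x(h)$.

The vector $h$ lists the eigenvalues of the compressions of $B$ to the eigenspaces of $A$. By Schur's majorization theorem [11], $\operatorname{diag}B$ is a convex combination of images of $h$ under permutations that fix $x$. Those permutations preserve the convex function $q_x$. Hence $q_x(h)\ge q_x(\operatorname{diag}B)$. □

**COROLLARY 4.2.** *The functions $q_x$ are all convex if and only if each $Q_A$ has a subgradient at every point of its domain that commutes with $A$. In that case, for $x\in J^n$, $h\in\mathcal K$ and $y\in\mathbb R^n$,*
$$(Q_{\operatorname{Diag}x})^*(\operatorname{Diag}y)=(q_x)^*(y),\tag{4.2}$$
*and $\operatorname{Diag}y\in\partial Q_{\operatorname{Diag}x}(\operatorname{Diag}h)$ exactly when $y\in\partial q_x(h)$.*

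*Proof.* Suppose that every $q_x$ is convex. By (4.1),
$$\operatorname{tr}(B\operatorname{Diag}y)-Q_{\operatorname{Diag}x}(B)\le y^T\operatorname{diag}B-q_x(\operatorname{diag}B),$$
with equality for diagonal $B$. This proves (4.2), and the equality case of Fenchel's inequality gives the subgradient formula. Each $q_x$ is a convex polynomial on $\mathcal K$, so it has a subgradient at every point of $\mathcal K$. Simultaneous diagonalization finishes this direction.

Conversely, restricting to diagonal matrices gives $q_x$ a subgradient at every point of $\mathcal K$, which makes it convex. □

An even convex form is nonnegative. So if $k$ is even and every $q_x$ is convex on $\mathbb R^n$, then $f_{\mathcal H}$ has nonnegative $k$th derivative along every line. When $x$ is a constant vector, (4.2) is Lewis's formula for the symmetric function $q_x$.

## 5. Examples.

**Products.** Condition (1.1) holds for any symmetrized product $\sum_\sigma\prod_ig_i(x_{\sigma(i)})$ of smooth functions satisfying $g_i^{(j)}\ge0$ for $0\le j\le k$. Equal factors give the statement about $\det g(X(t))$ in §1. Powers show that
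$$\sum_{\sigma\in S_n}\prod_i\lambda_{\sigma(i)}(X(t))^{\mu_i}$$
has nonnegative $k$th derivative along a Pick path wherever $X(t)\succ0$, provided that each $\mu_i$ is a nonnegative integer or a real number at least $k-1$.

**Complete monotonicity.** Call $Y$ a *complete Bernstein path* if it is holomorphic off $(-\infty,0]$, is Hermitian on $(0,\infty)$, and satisfies $\operatorname{Im}Y\succeq0$ on $\mathbb C_+$. A smooth function $f$ is *completely monotone* if $(-1)^{|\alpha|}\partial^\alpha f\ge0$ for every $\alpha$.

**COROLLARY 5.1.** *Let $f$ be symmetric and completely monotone on $J^n$. Let $Y$ be a complete Bernstein path with $\lambda(Y(t))\in J^n$ for $t>0$. Then $f_{\mathcal H}(Y(t))$ is the Laplace transform of a positive measure on $[0,\infty)$.*

*Proof.* For each $t_0>0$, apply Theorem 2.3 to the function $f(-x)$ and the Pick path $-Y(t_0-t)$. This shows that $f_{\mathcal H}\circ Y$ is completely monotone. Now use Bernstein's theorem [21, Chapter IV]. □

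By Löwner's integral representation, the path
$$Y(t)=C+\sum_jK_j^*\varphi_j(A_j+tB_j)K_j$$
is complete Bernstein when $C$ is Hermitian, $A_j\succ0$, $B_j\succeq0$, and each $\varphi_j$ is operator monotone on $(0,\infty)$. For instance,
$$\operatorname{tr}\exp\Big(C-\sum_jK_j^*\log(A_j+tB_j)K_j\Big)$$
is completely monotone in $t>0$. Likewise the elementary symmetric functions of $\lambda_1^{-a},\dots,\lambda_n^{-a}$, where $a>0$, which appear as convex functions in [13, (4.10)], are completely monotone along every positive definite complete Bernstein path.

The BFGS update discussed in [13, §5] also preserves such paths. For fixed $s,y$ with $s^*y>0$, it replaces $Y$ by
$$Y-\frac{Yss^*Y}{s^*Ys}+\frac{yy^*}{s^*y}.$$
The denominator $s^*Ys$ has no zeros off $(-\infty,0]$. The quadratic form of the first two terms at $v$ equals $w^*Yw$, where $w=v-(s^*Yv/s^*Ys)s$, so its imaginary part is nonnegative on $\mathbb C_+$.

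**Positive derivatives of the path do not suffice.** The coefficients of $e^t-1$ satisfy $x_1x_3<x_2^2$. By Lemma 3.1 there are a Hermitian $A$, a matrix $B\succeq0$ and a rank-one projection $P$ such that $\operatorname{tr}\exp(A+tB+e^tP)$ has negative third derivative at zero. Every derivative of this path is positive semidefinite.

**Derivatives of $f$ beyond order $k$ are needed.** For each $k\ge2$, positivity of all partial derivatives of total order at most $2k-2$ does not imply (1.2), even for a line in $\mathcal H^2$.

Choose a nonzero smooth $\rho\ge0$ with compact support in $(0,1/(k-1))$. Put
$$\varphi(x)=\int_{-\infty}^x(x-c)^{k-2}\rho(c)\,dc,$$
$$f(x_1,x_2)=\varphi(x_1)x_2^{k-1}+\varphi(x_2)x_1^{k-1}+\delta e^{x_1+x_2}+M(x_1x_2)^{2k},$$
where $\delta,M>0$. Let $i+j\le2k-2$. The derivative $\partial_1^i\partial_2^j$ of the first term is zero if $j\ge k$, is nonnegative if $j=k-1$, and vanishes on both axes if $j<k-1$. The second term behaves symmetrically. So $\partial_1^i\partial_2^jf$ is positive near the axes in $[0,1]^2$, uniformly in $M$. For large $M$ it is positive on the whole square, and hence on a slightly larger open square.

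Take $A=\operatorname{Diag}(1,0)$ and let $B$ be the matrix of ones. The eigenvalues of $A+tB$ are $1+t+O(t^2)$ and $t-t^2+O(t^3)$, with sum $1+2t$ and product $t$. Therefore
$$[t^k]f_{\mathcal H}(A+tB)=\varphi'(1)-(k-1)\varphi(1)+\delta e\,2^k/k!.$$
This is independent of $M$. It is negative for small $\delta$, because
$$\varphi'(1)-(k-1)\varphi(1)=\int(1-c)^{k-3}\big((k-1)c-1\big)\rho(c)\,dc<0.$$
Condition (1.1) involves total orders up to $nk$. We have not determined the least total order that suffices.

**Nonnegative derivative forms do not suffice.** The convexity assumed in §4 cannot be weakened to nonnegativity. With $s=(x_1+x_2)/2$ and $r=(x_1-x_2)/2$, let
$$f=s^4\big((1-r^2)^2+\tfrac19\big)-s^2\big(2r^2-\tfrac13r^4\big)+2r^4+Ms^6.$$
Where $s=0$, its fourth derivative in a nonzero direction $(\dot s,\dot r)$ is
$$24\Big(\big((1-r^2)\dot s^2-\dot r^2\big)^2+\tfrac19\dot s^4+\dot r^4\Big)>0.$$
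When $\dot s=0$, it is $(24s^4+8s^2+48)\dot r^4>0$. The last term of $f$ contributes $360Ms^2\dot s^4$. By compactness, for large $M$ the fourth derivative form is positive throughout $[-2,2]^2$.

Now take $A=\operatorname{Diag}(1,-1)$, and let $B$ have diagonal entries $1$ and off-diagonal entries $1/\sqrt3$. Along $A+tB$ we have $s=t$ and $r^2=1+t^2/3$, so
$$[t^4]f_{\mathcal H}(A+tB)=\tfrac19-\tfrac49+\tfrac29=-\tfrac19 .$$

## REFERENCES

[1] H. H. Bauschke, O. Güler, A. S. Lewis, and H. S. Sendov, *Hyperbolic polynomials and convex analysis*, Canad. J. Math., 53 (2001), pp. 470–488.

[2] D. Bessis, P. Moussa, and M. Villani, *Monotonic converging variational approximations to the functional integrals in quantum statistical mechanics*, J. Math. Phys., 16 (1975), pp. 2318–2325.

[3] S. S. Damase and A. Khare, with an appendix by V. P. Pingali, *Strong Bessis–Moussa–Villani property, commutation of operators, and applications*, arXiv:2611.37945, 2026.

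[4] C. Davis, *All convex invariant functions of hermitian matrices*, Arch. Math., 8 (1957), pp. 276–278.

[5] W. F. Donoghue, *Monotone Matrix Functions and Analytic Continuation*, Springer, 1974.

[6] E. M. Dyn'kin, *The pseudoanalytic extension*, J. Anal. Math., 60 (1993), pp. 45–70.

[7] H. Epstein, *Remarks on two theorems of E. Lieb*, Comm. Math. Phys., 31 (1973), pp. 317–325.

[8] A. Eremenko, *Herbert Stahl's proof of the BMV conjecture*, arXiv:1312.6003, 2013.

[9] O. Heinävaara, *Tracial joint spectral measures*, arXiv:2310.03227, 2023.

[10] J. W. Helton and V. Vinnikov, *Linear matrix inequality representation of sets*, Comm. Pure Appl. Math., 60 (2007), pp. 654–674.

[11] R. A. Horn and C. R. Johnson, *Matrix Analysis*, Cambridge University Press, 1985.

[12] T. Kato, *Perturbation Theory for Linear Operators*, Springer, 1966.

[13] A. S. Lewis, *Convex analysis on the Hermitian matrices*, SIAM J. Optim., 6 (1996), pp. 164–177.

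[14] E. H. Lieb and R. Seiringer, *Equivalent forms of the Bessis–Moussa–Villani conjecture*, J. Stat. Phys., 115 (2004), pp. 185–190.

[15] E. H. Lieb and R. Seiringer, *Further implications of the Bessis–Moussa–Villani conjecture*, arXiv:1206.0460, 2012.

[16] L. Paunescu, F. Radulescu, and A. Thom, *The Bessis Moussa Villani conjecture in finite von Neumann algebras*, arXiv:2611.23122, 2026.

[17] C. Pradhan and A. Skripka, *BMV conjecture and positivity of spectral shift for relatively Schatten perturbations*, arXiv:2611.05879, 2026.

[18] T. Ransford, *Potential Theory in the Complex Plane*, Cambridge University Press, 1995.

[19] H. S. Sendov, *On the higher-order derivatives of spectral functions: two special cases*, arXiv:math/0404349, 2004.

[20] H. R. Stahl, *Proof of the BMV conjecture*, Acta Math., 211 (2013), pp. 255–290.

[21] D. V. Widder, *The Laplace Transform*, Princeton University Press, 1941.
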